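# Pointwise Prediction Intervals for Simulation Metamodeling and Their Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation metamodel is consulted at particular design points, yet distribution-free prediction intervals are guaranteed only on average over the design space. For a pure black box on a continuous design space, pointwise guarantees are impossible. We determine their cost when each run also reports the likelihood of its random inputs. The cost is governed by one quantity, the trace covering number $K(\varepsilon)$. We give a sequential procedure that knows neither $K$ nor the logic of the simulator. With confidence $1-\beta$, its intervals are valid at all design points and are no wider than the oracle intervals at a level $\varepsilon$ higher. It uses $O(K(\varepsilon/C)\log(M/\beta)/\varepsilon)$ runs, where $M$ is the size of a net of the design space. Conversely, for every family of input laws, even a procedure tailored to that family needs $\Omega(K(C\varepsilon)\log(1/\beta)/\varepsilon)$ runs. With exponential-family inputs, our guarantee holds on a continuous design space for every program that halts.

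## 1 INTRODUCTION

A stochastic simulator turns a design parameter $x$ into a random output $Y(x)$. When runs are expensive, one spends a budget in advance on a metamodel and consults it afterwards in place of the simulator. A prediction interval $[L(x),U(x)]$ is a metamodel that describes the spread of the output as well as its location. Stochastic kriging [3] supplies such intervals under Gaussian assumptions. Lam and Zhang [15] removed these assumptions and proved finite-sample guarantees for coverage averaged over a random design point. They name the absence of a guarantee at individual points as a limitation, especially for optimization. The desirable property, called Type-IV coverage, is that the fitted interval covers $Y(x)$ with probability at least $1-\alpha$ at each $x$.

The usual reason to settle for averages is an impossibility theorem: distribution-free pointwise coverage forces uninformative intervals [4, 18, 23], even with replications [17]. That theorem treats the simulator as a source of pairs $(x,Y)$. In many simulations, including both examples in [15], $x$ is a parameter of an input distribution. A run at one design point then has a computable likelihood at every other point. Reweighting by this likelihood is classical, but it does not say where to run or how many runs a guarantee requires. Which inputs a program consumes depends on its logic. The law of the likelihood ratios is therefore unknown, their variance may be infinite, and events that occur at one point may be impossible at another.

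We settle both questions through a trace covering number $K(\varepsilon)$. Fix $\alpha\le1/4$ and a family of input laws. Let $N^*$ be the least expected number of runs that yields, for every output logic and with confidence $1-\beta$, Type-IV intervals no wider than the oracle intervals at level $1-\alpha+\varepsilon$. For small $\varepsilon$ and $\beta$ we prove

$$
c\,\frac{K(C\varepsilon/\alpha)}{\varepsilon}\log\frac1\beta\;\le\;N^*\;\le\;C\,\frac{K(\varepsilon/C)}{\varepsilon}\log\frac M\beta, \tag{1}
$$

where $c,C$ are universal and $M$ is the size of a net of the design space.

The result has four main features. (1) It holds for each family of input laws separately, with no moment or overlap conditions and no lower-order terms. (2) One procedure attains the upper bound without knowing the family, whereas the lower bound applies to procedures that know it. When $\beta\le1/M$, this knowledge improves the attainable $\varepsilon$ by at most a constant factor. For fixed $\beta$, the factor $\log M$ is necessary for some families. (3) Validity is simultaneous in $x$, so it survives optimization over the metamodel. (4) With $d$ exponential-family input streams, it holds for every halting program. If a run consumes $T$ variates per stream, the cost is $T^{d/2}/\varepsilon^2$ up to one logarithm.

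There are also limitations. We count runs and assume that each uses fresh randomness. The arithmetic per run is linear in $M$. Our constants are large and have not been optimized.

Several lines of earlier work are close to ours. Reuse of runs by likelihood ratios goes back at least to [5], and mixture weights [22] underlie green simulation and likelihood-ratio metamodeling [9, 11]. Feng and Song [10] optimize such a design using effective sample sizes computed from a known input model. Weighted conformal prediction [21] and off-policy distribution bounds [6] give guarantees for a given sampling law. For one target and a fixed sampling law, Ma et al. [19] identify the minimax tradeoff between truncation bias and variance. Our damped weights are a form of implicit exploration [20], and our design criterion is the $L_1$-coverage objective of Amortila, Foster and Krishnamurthy [2], applied to whole runs. Online guarantees for that objective use model or function classes, and those for evaluating many policies [7, 8] concern tabular models. Zhao [25] finds an instance-dependent cost for calibrating tests when likelihoods are unavailable. We borrow the use of two multiplicative-weights players from [12, 13], a covering update from online set cover [1], a potential argument in the spirit of [24], and the change of measure in [14]. To our knowledge, the characterization (1) and a model-free design that attains it are new.

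## 2 PREDICTION INTERVALS AND SIMULATION TRACES

The *trace* $\xi$ of a run is the record of everything random that happens in it, including the real output $Y$. A run at $x\in\mathcal X$ draws a fresh trace from a law $P_x$. All spaces are standard Borel, and $x\mapsto P_x$ is a Markov kernel. Let $W_x(c)$ be the length of the shortest closed interval that contains $Y$ with $P_x$-probability at least $c$.

**Definition 1.** A band $[L,U]$ is a *Type-IV prediction interval* at level $1-\alpha$ if, with the band held fixed,
$$P_x(Y\in[L(x),U(x)])\ge1-\alpha\quad\text{for every }x\in\mathcal X.$$
It has *slack* $\varepsilon$ if $U(x)-L(x)\le W_x(1-\alpha+\varepsilon)$ for every $x$.

We write $p_x$ for the density of $P_x$, and use the same symbol for any other finite measure and its density. Densities are taken with respect to any measure dominating those in the formula, and $0/0=0$. The total mass of $\nu$ is $|\nu|$. For a finite measure $m$ on $\mathcal X$, put $P_m=\int P_z\,m(dz)$.

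**Assumption 1.** For any finite set of design points, a run at one of them reveals $Y$ and the vector $(p_x(\xi))_x$ up to a common positive factor.

If $x$ acts only through the distributions of sampled variates, then $p_x(\xi)$ is proportional to the product of their densities, and the program logic cancels. If $x$ is a threshold that is only compared with state variables, we record the comparisons in the trace. The corresponding factor is the indicator that $x$ gives the same answers. Any simulator satisfies the assumption if we write $x$ itself into the trace. We call this case *opaque*, and its laws $P_x$ are mutually singular.

A *$\delta$-net* is a subset $\mathcal X_0\subset\mathcal X$ with a known map $x\mapsto\bar x\in\mathcal X_0$ such that $\sup_A|P_x(A)-P_{\bar x}(A)|\le\delta$. A design space is always a net of itself. Our algorithms use a finite net, and Section 6 constructs one for continuous spaces.

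**Definition 2.** The *exposure* of $x$ under a finite measure $\nu$ on traces is
$$D_x(\nu)=\int\frac{p_x^2}{p_x+\nu}.$$
The *trace covering number* $K(\varepsilon)$ is the least $k$ for which some list $z_1,\dots,z_k\in\mathcal X$, with repetitions allowed, satisfies
$$\sup_{x\in\mathcal X}D_x(P_{z_1}+\dots+P_{z_k})\le\varepsilon.$$
We set $K(\varepsilon)=\infty$ if there is no such list.

To interpret exposure, draw a trace at $x$ and guess its origin among $x,z_1,\dots,z_k$ with probabilities proportional to likelihood. The exposure is the probability of a correct guess. For a single design point, $K(\varepsilon)=\lceil1/\varepsilon-1\rceil$. For an opaque simulator it is $|\mathcal X|$ times as large.

**Lemma 1.** Exposure has the following properties.

1. $D_x(\nu)$ is convex and nonincreasing in $\nu$, and $D_x(\nu/\lambda)\le\lambda D_x(\nu)$ for $\lambda\ge1$.
2. It does not increase when the trace is replaced by a function of the trace. In particular, $D_x(\nu)\ge P_x(A)^2/(P_x(A)+\nu(A))$ for every event $A$.
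3. If $b=p_x/(p_x+\nu)$, then $\int b\,dP_x=D_x(\nu)$, $\int b\,d\nu=1-D_x(\nu)$ and $\int b^2\,d\nu\le D_x(\nu)$.

The expected allocation of a sequential procedure is a measure rather than a list. The next lemma converts one into the other at constant cost. Let $K_0$ denote the covering number of the subfamily indexed by $\mathcal X_0$.

**Lemma 2 (Rounding).** Let $0<\delta\le1/2$, and let $\mathcal X_0$ be a $\delta$-net, possibly $\mathcal X$ itself. If a finite measure $m$ on $\mathcal X$ satisfies $\sup_{x\in\mathcal X}D_x(P_m)\le\delta$, then $K_0(6\delta)\le6|m|$.

All proofs are in Appendix A.

## 3 SEQUENTIAL DESIGN

We want a design under which every point has small exposure. A natural rule repeatedly adds the most exposed point. Even with exact knowledge of the exposures, this rule can lose a factor of order $1/\varepsilon$.

To see this, take $\varepsilon<1/4$ and $J\ge\varepsilon^{-2}$. Let point $i\in\{1,\dots,J\}$ produce trace $i$ with probability $4\varepsilon$ and trace $0$ otherwise. Add a hub whose trace is uniform on $\{1,\dots,J\}$. A list with $\lceil2/\varepsilon\rceil$ copies of point 1 and $\lceil32\varepsilon J\rceil$ copies of the hub has all exposures at most $\varepsilon$. Thus $K(\varepsilon)=O(\varepsilon J)$. The natural rule adds the hub at most $1/\varepsilon$ times before the hub's own exposure falls to $\varepsilon$. Any point not yet added then has exposure at least $(4\varepsilon)^2/(5\varepsilon)>\varepsilon$, so the rule adds all $J$ points.

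A good design must therefore learn separately which points are exposed and which points produce the traces that they lack. Algorithm 1 keeps one weight vector for each task.

**Algorithm 1: Learning a Design**

**Input:** A set $\mathcal X_0$ of $M$ design points, a scale $k>0$, and a number of steps $n$.

**Procedure:** Set $u_1=w_1\equiv1$ on $\mathcal X_0$. For $t=1,\dots,n$, let $\pi_t\propto u_t$ and $q_t\propto w_t$ be probability vectors, put $\nu_t=kP_{q_t}$, and do the following.

1. Run the simulator at $x_t\sim\pi_t$. Evaluating densities at the resulting trace, set
$$\ell_t=\frac{p_{x_t}}{p_{x_t}+\nu_t},\qquad g_t(z)=\ell_t\min\Big\{1,\frac{p_z}{p_{x_t}+\nu_t}\Big\},\qquad w_{t+1}(z)=w_t(z)(1+g_t(z)).$$
2. Run the simulator at $z_t\sim q_t$. Evaluating densities at this second trace, set
$$b_t(x)=\frac{p_x}{p_x+\nu_t},\qquad u_{t+1}(x)=u_t(x)\big(1-b_t(x)/3\big).$$

**Output:** $q=n^{-1}\sum_{t=1}^nq_t$.

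Step 1 rewards points that are likely to produce a poorly covered trace. Its truncation level adapts to the current coverage of that trace, which removes any need for bounded likelihood ratios. Step 2 lowers the weight of every point that the current design already serves.

**Theorem 1 (Design Guarantee).** Let $\eta,\gamma\in(0,1)$ and $k\ge6K_0(\eta)$. With probability at least $1-4\gamma$, the output of Algorithm 1 satisfies
$$\max_{x\in\mathcal X_0}D_x(kP_q)\le16\Big(\eta+\frac{k\log(M/\gamma)}n\Big).$$

## 4 VALIDATION PROCEDURE

The scale required by Theorem 1 is unknown, so we double it until a test succeeds. By Lemma 1(3), the damped weights of a point integrate to one minus its exposure. Their empirical total therefore reveals how much probability the design misses, even at a point that is never simulated.

**Algorithm 2: Pointwise Prediction Interval Validation**

**Input:** $\varepsilon\in(0,1)$, $\beta\in(0,1/2]$, and an $(\varepsilon/3600)$-net $\mathcal X_0$ of size $M$.

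**Procedure:** Put $\eta=\varepsilon/600$. In round $j=0,1,\dots$, set
$$k=6\cdot2^j\lceil1/\eta\rceil,\qquad\gamma=\frac{\beta}{8(j+1)(j+2)},\qquad n=\Big\lceil\frac{k\log(M/\gamma)}\eta\Big\rceil.$$

1. Obtain $q$ from Algorithm 1.
2. Make $n$ fresh runs at points drawn independently from $q$. For $x\in\mathcal X_0$, form the measure
$$\hat P_x(A)=\frac kn\sum_{i=1}^n\frac{p_x(\xi_i)}{p_x(\xi_i)+k\sum_zq(z)p_z(\xi_i)}\,\mathbf 1\{Y_i\in A\}.$$
3. Stop if $|\hat P_x|\ge1-56\eta$ for all $x\in\mathcal X_0$.

**Output:** Set $\hat P_x=\hat P_{\bar x}$ for $x\notin\mathcal X_0$. For $\alpha\in(\varepsilon,1)$, let $[L(x),U(x)]$ be a shortest closed interval of $\hat P_x$-mass at least $1-\alpha+\varepsilon/2$. Return $\mathbb R$ if there is none.

**Theorem 2 (Feasibility Guarantee).** Under Assumption 1, Algorithm 2 stops almost surely. With probability at least $1-\beta$,
$$|\hat P_x(I)-P_x(Y\in I)|\le\varepsilon/2\quad\text{for all }x\in\mathcal X\text{ and all intervals }I. \tag{2}$$
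On this event, for every $\alpha\in(\varepsilon,1)$, the output is a Type-IV prediction interval at level $1-\alpha$ with slack $\varepsilon$.

**Theorem 3 (Budget Guarantee).** For a universal constant $C$, the number $N$ of runs used by Algorithm 2 satisfies
$$\mathbb EN\le C\,\frac{K(\varepsilon/3600)}{\varepsilon}\log\frac M\beta.$$

Property (2) also addresses optimization. Let $\hat Q(x)$ be the least $y$ with $\hat P_x((-\infty,y])\ge1-\alpha+\varepsilon/2$, and let $\hat x$ minimize $\hat Q$. On the event (2), a new output at $\hat x$ is at most $\hat Q(\hat x)$ with probability at least $1-\alpha$. Moreover, $\hat Q(\hat x)$ is at most the $(1-\alpha+\varepsilon)$-quantile at every design point.

## 5 LOWER BOUNDS

Fix any family $\{P_x\}$, now viewed as the law of the inputs only. An *output kernel* $R(dy\mid\xi)$ represents program logic together with internal randomness that does not depend on $x$. It defines a simulator with trace $(\xi,Y)$. The likelihood ratios and $K$ do not depend on $R$.

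A procedure may know $\{P_x\}$, observe whole traces, randomize, and choose design points and an almost surely finite stopping time sequentially. Call it *valid* if, for every $R$ and each single $x$, its interval at $x$ has coverage at least $1-\alpha$ with probability at least $1-\beta$. This requirement is weaker than the simultaneous guarantee of Theorem 2.

**Theorem 4 (Necessary Budget).** Let $\alpha\le1/4$ and $\beta\le1/8$, and consider any valid procedure.

(a) Let $R$ be any output kernel. If under $R$ each $U(x)$ is finite with probability greater than $1/2$, then $\mathbb E_RN\ge K(6\alpha)/24$.

(b) Let $0<\varepsilon\le\alpha/36$, and let $R_0$ output a uniform variable on $[0,1]$ regardless of $\xi$. Suppose that under $R_0$, for each $x$, we have $U(x)-L(x)\le1-\alpha+\varepsilon$ with probability at least $1/2$. Then
$$\mathbb E_{R_0}N\ge\frac{K(36\varepsilon/\alpha)}{78\,\varepsilon}\log\frac1{4\beta}.$$

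For an opaque simulator on an infinite design space and $\alpha<1/6$, part (a) rules out any finite expected budget. This recovers the classical impossibility. Part (b), together with Theorems 2 and 3, proves (1). Since $K$ may change sharply with its argument, we also compare procedures at equal budgets.

**Corollary 1 (Optimality Guarantee).** Suppose a procedure satisfies the hypotheses of Theorem 4(b) with $\mathbb E_{R_0}N=n<\infty$, and an $\varepsilon$-net of size $M$ is given. For a sufficiently large universal constant $C$, put
$$\varepsilon'=\frac{C\varepsilon}{\alpha}\sqrt{\frac{\log(M/\beta)}{\log(1/\beta)}}.$$
If $\varepsilon'<\alpha$, then Algorithm 2 with tolerance $\varepsilon'$ uses at most $n$ expected runs for every output kernel.

The dependence on $M$ cannot be removed in general.

**Proposition 1.** Consider an opaque family on $M$ points, with $\alpha\le1/4$ and $0<\varepsilon\le\alpha/6$. Suppose that for every output kernel a procedure returns a Type-IV interval with slack $\varepsilon$ with probability at least $3/4$. Then, for some kernel,
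$$\mathbb EN\ge\frac{\alpha M(\log M-4)}{72\,\varepsilon^2}.$$

Sequential design is also necessary. Let all of $M$ points share one trace law except for one unknown point, whose law is singular to it. Then $K(\varepsilon)\le2\lceil1/\varepsilon\rceil$. Inequality (10) in the appendix forces order $\varepsilon^{-2}$ expected runs at the exceptional point. A design fixed in advance must spend that many at all $M$ points.

## 6 EXAMPLES

### 6.1 Exponential-Family Input Streams

Let $\mathcal X=[0,1]^d$. Stream $i$ delivers independent variates $s$ with density $\exp(x_is-A_i(x_i))$ relative to a base measure. Each family is nondegenerate, and $A_i$ is finite on an open interval containing $[0,1]$. The streams are independent. The simulator is any program that requests variates in any order, may use other randomness not depending on $x$, and halts almost surely at each $x$. It has no other access to $x$.

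If a run consumes $\tau_i$ variates with sum $S_i$ from stream $i$, then
$$p_x(\xi)\propto\exp\sum_{i=1}^d\big(x_iS_i-\tau_iA_i(x_i)\big). \tag{3}$$
Logging $2d$ numbers per run thus gives Assumption 1. Put $\tau=\max_i\tau_i$, and let $T_\gamma(x)$ be the least integer $T\ge1$ with $P_x(\tau>T)\le\gamma$.

**Theorem 5.** There are constants $c,C>0$, depending only on $d$ and the $A_i$, such that the following hold for $0<\varepsilon\le1/4$ and $0<\beta\le1/2$. Put
$$V=\int_{\mathcal X}T_{c\varepsilon^2}(x)^{d/2}\,dx,\qquad T^*=\sup_xT_{c\varepsilon^2}(x).$$

(a) $T^*<\infty$ and $K(\varepsilon)\le CV/\varepsilon$.

(b) A procedure that knows only the $A_i$ satisfies the conclusions of Theorem 2 for every such program, with
$$\mathbb EN\le\frac{CV}{\varepsilon^2}\log\frac{T^*}{\varepsilon\beta}.$$

(c) If every run consumes exactly $T\ge1$ variates from each stream, then $K(\varepsilon)\ge cT^{d/2}/\varepsilon$.

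For a fixed horizon, the slack therefore decays as $N^{-1/2}$ up to a logarithm in every dimension. The output may be discrete, heavy-tailed or a discontinuous function of the inputs. By Theorem 4, the factor $T^{d/2}$ is unavoidable.

The communication network in [15] fits this model with $d=1$, after rescaling the reciprocal of the mean message length. So does its M/M/1 queue when simulated with a finite warm-up, in which case the guarantee concerns the simulated output.

### 6.2 M/M/1 Busy Period

The covering number can be much smaller than run lengths suggest. Let $x\in(0,1]$ be the load, and let the trace be the order of arrivals and departures in one busy period. With $a=x/(1+x)$, a trace with $j$ further arrivals has probability $a^j(1-a)^{j+1}\le4^{-j}$. Hence $P_x\le2P_1$ and $K(\varepsilon)\le\lceil2/\varepsilon\rceil$. The whole range of loads has about twice the covering number of a single point, although run lengths are unbounded.

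## 7 CONCLUSION

When runs report their likelihoods, the cost of pointwise prediction intervals is governed by the trace covering number, and a design attaining this cost can be learned during the experiment. The classical impossibility corresponds to an infinite covering number. It remains open to obtain the same characterization when cost is measured in computing time, or when runs may share seeds or be restarted from saved states.

## A PROOFS

**Proof of Lemma 1.** The function $(p,v)\mapsto p^2/(p+v)$ is jointly convex, positively homogeneous and nonincreasing in $v$. Together with $p+v/\lambda\ge(p+v)/\lambda$, this gives part 1. Jensen's inequality gives the first claim of part 2. For the second, replace the trace by $\mathbf 1_A$ and drop the term for $A^c$. Part 3 follows from $b\nu=(1-b)p_x$. ∎

**Proof of Lemma 2.** Put $\nu=P_m$ and $k=|m|$. Lemma 1(2) gives $1/(1+k)\le\delta$, so $k\ge1$ and $n:=\lceil k\rceil\le2k$. Define the potential
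$$\Phi(\sigma)=\int(\nu/2-\sigma)_+.$$
We first sample a list with small potential and then repair it.

Let $f_z\in[0,1]$ be a jointly measurable density of the measure $\min(P_z,\nu)$ with respect to $\nu$. The inequalities $(p-v)_+\le p^2/(p+v)$ and $\min(p,v)^2/v\le2p^2/(p+v)$ give
$$\int f_z\,d\nu\ge1-\delta,\qquad\int f_z^2\,d\nu\le2\delta.$$
Draw $Z_1,\dots,Z_n$ independently from $m/k$, and set $G=(k/n)\sum_if_{Z_i}$. Its mean $\bar f=\int f_z\,m(dz)$ is at most 1 $\nu$-almost everywhere, because $\int\min(P_z,\nu)\,m(dz)\le\nu$. Moreover,
$$\int(1-\bar f)\,d\nu\le\delta k,\qquad\int\operatorname{Var}(G)\,d\nu\le\frac{k^2}n\,2\delta\le2\delta k.$$
Since $(1-\bar f)^2\le1-\bar f$, some realization has $\int(1-G)^2\,d\nu\le3\delta k$. We have $\sum_iP_{Z_i}\ge G\nu$ and $(1/2-G)_+\le(1-G)^2/2$. Hence $\Phi(\sum_iP_{Z_i})\le3\delta k/2$. Replacing each $Z_i$ by its net point raises the potential by at most $n\delta$. We obtain a list in $\mathcal X_0$ whose sum $\sigma$ satisfies $\Phi(\sigma)\le7\delta k/2$.

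For any finite measure $\sigma$ we have, pointwise,
$$\frac{p_x^2}{p_x+\sigma}\le\frac{5p_x^2}{p_x+\nu}+\min\{p_x,(\nu/2-\sigma)_+\}.$$
Indeed, if $\max(p_x,\sigma)\ge\nu/4$, then $p_x+\sigma\ge(p_x+\nu)/5$. Otherwise the minimum equals $p_x$. Integrating gives
$$D_x(\sigma)\le5\delta+\Phi(\sigma)-\Phi(\sigma+P_x).$$
While some $x\in\mathcal X_0$ has $D_x(\sigma)>6\delta$, append it to the list. Each addition lowers $\Phi$ by more than $\delta$, so there are at most $7k/2$ additions. The final list has at most $2k+7k/2\le6k$ entries. ∎

**Proof of Theorem 1.** Put $\Lambda=\log(M/\gamma)$ and $\kappa=K_0(\eta)\ge1$. Let $z_1^*,\dots,z_\kappa^*$ be an optimal list, and put $\sigma=\sum_iP_{z_i^*}$. At the first trace of step $t$, define $\ell_t^*=p_{x_t}/(p_{x_t}+\sigma)$. Write
$$H=\sum_t\ell_t,\qquad H^*=\sum_t\ell_t^*,\qquad\bar D_t=\sum_x\pi_t(x)D_x(\nu_t).$$

*The weights $w$.* Since $\sum_zq_t(z)p_z=\nu_t/k$, we have $\sum_zq_t(z)g_t(z)\le\ell_t/k$. Also $\log(1+g)\ge g\log2$ on $[0,1]$. Thus, for every $z$,
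$$(\log2)\sum_tg_t(z)\le\log w_{n+1}(z)\le\log\sum_{z'}w_{n+1}(z')\le\log M+H/k. \tag{4}$$
Next,
$$\sum_{i=1}^\kappa g_t(z_i^*)\ge\ell_t\min\Big\{1,\frac{\sigma}{p_{x_t}+\nu_t}\Big\}\ge\ell_t-\ell_t^*.$$
To check the last inequality, normalize $p_{x_t}=1$ and put $a=1+\nu_t\ge1$. The case $\sigma\ge a$ is immediate. Otherwise the inequality reads $(1+\sigma)(a-\sigma)\le a^2$, which holds because the product is at most $(1+a)^2/4$.

Summing (4) over the list and using $\kappa\le k/6$ gives $(\log2)(H-H^*)\le k\Lambda/6+H/6$. Since $\log2-1/6>1/2$, it follows that
$$H\le2H^*+k\Lambda/3. \tag{5}$$

Given the past, $\ell_t$ has mean $\bar D_t$ and $\ell_t^*$ has mean at most $\eta$. On $[0,1]$ we have $e^{-v}\le1-v/2$ and $e^v\le1+2v$. Iterated conditioning shows that $\exp(\sum_t\bar D_t/2-H)$ and $\exp(H^*-2n\eta)$ have expectation at most 1. With probability at least $1-2\gamma$, we therefore have $\sum_t\bar D_t\le2H+2\Lambda$ and $H^*\le2n\eta+\Lambda$. Combining these with (5) and $k\ge6$ gives
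$$\sum_t\bar D_t\le8n\eta+\tfrac53k\Lambda. \tag{6}$$

*The weights $u$.* Given the past, the second trace of step $t$ has law $\nu_t/k$. By Lemma 1(3), $b_t(x)$ has conditional mean $(1-D_x(\nu_t))/k$ and conditional second moment at most $D_x(\nu_t)/k$. Hence the ratio $\sum_xu_{t+1}(x)/\sum_xu_t(x)$ has conditional mean $1-(1-\bar D_t)/(3k)$.

On $[0,1]$ we have $(1-b/3)^{-1}\le1+b/3+b^2/6$. Thus $u_t(x)/u_{t+1}(x)$ has conditional mean at most $1+(1-D_x(\nu_t)/2)/(3k)$.

Apply $1+v\le e^v$, iterated conditioning, Markov's inequality and a union bound. With probability at least $1-2\gamma$, for every $x$,
$$\sum_{x'}u_{n+1}(x')\le\exp\Big(\Lambda-\sum_t\frac{1-\bar D_t}{3k}\Big),\qquad\frac1{u_{n+1}(x)}\le\exp\Big(\Lambda+\sum_t\frac{1-D_x(\nu_t)/2}{3k}\Big).$$
The product of the two left sides is at least 1, so
$$\sum_tD_x(\nu_t)\le2\sum_t\bar D_t+12k\Lambda.$$
By (6), the right side is at most $16(n\eta+k\Lambda)$. Convexity of $D_x$ completes the proof. ∎

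**Proof of Theorems 2 and 3.** We allow $Y=+\infty$ in the proof of (2) and of the budget bound, for use in Theorem 5.

*One round.* Condition on $q$ and fix $x\in\mathcal X_0$. Put $\nu=kP_q$, $D=D_x(\nu)$ and $b=p_x/(p_x+\nu)$. The mean of $\hat P_x(A)$ is $\tilde P_x(A)=\int b\,\mathbf 1\{Y\in A\}\,d\nu$. Since $b\nu=(1-b)p_x$,
$$0\le P_x(Y\in A)-\tilde P_x(A)\le D,\qquad|\tilde P_x|=1-D. \tag{7}$$
Let $\Delta=\sup_{y\le\infty}|(\hat P_x-\tilde P_x)((-\infty,y])|$. Give the terms $b(\xi_i)$ independent fair signs, and let $S_1,\dots,S_n$ be their partial sums in increasing order of $Y_i$.

We use two standard facts [16]. Symmetrization gives $\mathbb Ee^{\lambda n\Delta/k}\le\mathbb Ee^{2\lambda\max_i|S_i|}$ for $\lambda>0$. Lévy's inequality, applied given the traces, gives $\mathbb P(\max_i|S_i|>v)\le2\,\mathbb P(|S_n|>v)$. Therefore
$$\mathbb Ee^{n\Delta/(8k)}\le2\,\mathbb Ee^{|S_n|/4}\le4\big(\mathbb E\cosh(b/4)\big)^n\le4e^{nD/(16k)}.$$
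The last step uses $\cosh(b/4)\le1+b^2/16$ and $\mathbb Eb^2\le D/k$. By Markov's inequality and a union bound, with probability at least $1-4\gamma$, all $x\in\mathcal X_0$ satisfy
$$\Delta\le D/2+8k\log(M/\gamma)/n\le D/2+8\eta. \tag{8}$$

*Feasibility.* The probabilities $4\gamma$ sum to $\beta/2$ over all rounds. Suppose that (8) holds in every round performed. At the stopping round, (7) and (8) give
$$1-56\eta\le|\hat P_x|\le1-D/2+8\eta,$$
so $D\le128\eta$. An interval is a difference of two half-lines, and open half-lines are monotone limits of closed ones. Its estimation error is thus at most $2\Delta+D\le272\eta$. Passing from the net to $\mathcal X$ adds at most $\eta/6$. The total is below $300\eta=\varepsilon/2$, which proves (2).

Under (2), every interval with true probability at least $1-\alpha+\varepsilon$ is eligible for selection. Every eligible interval has true probability at least $1-\alpha$. This gives the claims on width and coverage.

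*Budget and termination.* Write $k_j$ for the scale in round $j$, and let $j^*$ be the first round with $k_j\ge6K_0(\eta)$. Lemma 1(2) and the list that repeats each point $\lceil1/\eta\rceil$ times show that
$$\tfrac12\lceil1/\eta\rceil\le K_0(\eta)\le M\lceil1/\eta\rceil.$$
Hence $j^*\le1+\log_2M$ and $k_{j^*}\le12K_0(\eta)$.

In any round $j\ge j^*$, Theorem 1 and (8) both apply with probability at least $1-8\gamma\ge3/4$. In that case $D\le32\eta$ and $|\hat P_x|\ge1-3D/2-8\eta\ge1-56\eta$ for all $x\in\mathcal X_0$, so the algorithm stops. Round $j$ is therefore reached with probability at most $4^{-(j-j^*)_+}$. It uses $3n\le Ck_j(\log(M/\beta)+j)/\eta$ runs. Summing over $j$ gives
$$\mathbb EN\le CK_0(\eta)\log(M/\beta)/\eta<\infty.$$
Finally, Lemma 2 with $\delta=\eta/6$ gives $K_0(\eta)\le6K(\varepsilon/3600)$. ∎

**Proof of Theorem 4.** In each part, assume that $n=\mathbb EN$ is finite under the stated kernel. Let $m$ be the expected counting measure of the chosen design points, and put $\nu=P_m$. Then $|m|=n$. The decision to make a run and its location precede its trace. Hence, for every measurable $f\ge0$,
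$$\mathbb E\sum_{t\le N}f(\xi_t)=\int f\,d\nu. \tag{9}$$

(a) Suppose that $D_x(4\nu)>\alpha$ for some $x$, and put $b=p_x/(p_x+4\nu)$. Choose $y_0$ with $\mathbb P_R(U(x)<y_0)>1/2$. Let $R'$ replace the output by $y_0$ with probability $b(\xi)$.

Couple the experiments under $R$ and $R'$ until the first replacement. By (9) and Lemma 1(3), they differ with probability at most $\int b\,d\nu\le1/4$. Thus $\mathbb P_{R'}(U(x)<y_0)>1/4>\beta$. On this event the miscoverage at $x$ under $R'$ is at least $\int b\,dP_x>\alpha$, contradicting validity. Hence $\sup_xD_x(4\nu)\le\alpha$, and Lemma 2 gives $K(6\alpha)\le24n$.

(b) Put $B=\log(1/(4\beta))$ and $s=13\varepsilon/B$. We claim that
$$D_x(s\nu)\le6\varepsilon/\alpha\quad\text{for every }x. \tag{10}$$
Given the claim, Lemma 2 yields $K(36\varepsilon/\alpha)\le6sn=78\varepsilon n/B$, as required.

Suppose that $D=D_x(s\nu)>6\varepsilon/\alpha$ for some $x$. Let $\varphi=1$ on $[0,\alpha]\cup[1-\alpha,1]$, and let $\varphi=-2\alpha/(1-2\alpha)$ on the rest of $[0,1]$. Then $|\varphi|\le1$, $\int\varphi=0$ and $\int\varphi^2\le4\alpha$. Let $R_1$ have conditional density $1+\theta(\xi)\varphi(y)$, where
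$$\theta=\frac{3\varepsilon}{\alpha D}\cdot\frac{p_x}{p_x+s\nu}\le\frac12.$$
Under $R_1$, the output at $x$ has density $1+(3\varepsilon/\alpha)\varphi$. An interval of length at most $1-\alpha+\varepsilon$ omits end segments of $[0,1]$ of total length $\alpha-\varepsilon$. Its miscoverage is therefore at least
$$(\alpha-\varepsilon)(1+3\varepsilon/\alpha)>\alpha. \tag{11}$$
Consequently, the event $\{U(x)-L(x)\le1-\alpha+\varepsilon\}$ has probability at least $1/2$ under $R_0$ and at most $\beta$ under $R_1$. By data processing, the Kullback–Leibler divergence between the two transcript laws satisfies
$$\mathrm{KL}(\mathbb P_{R_0}\Vert\mathbb P_{R_1})\ge\tfrac12\log(1/\beta)-\log2=B/2.$$

On the other hand, $-\log(1+v)\le-v+v^2$ for $v\ge-1/2$. A run with trace $\xi$ thus contributes at most $4\alpha\theta(\xi)^2$ to the divergence. The chain rule, (9) and Lemma 1(3) give
$$\mathrm{KL}(\mathbb P_{R_0}\Vert\mathbb P_{R_1})\le4\alpha\int\theta^2\,d\nu\le\frac{36\varepsilon^2}{\alpha Ds}\le\frac{6\varepsilon}s<\frac B2.$$
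This contradiction proves (10). ∎

**Proof of Corollary 1.** Divide the counting measure of an optimal list by $\lambda\ge1$. Lemmas 1(1) and 2 give $K(6\lambda\delta)\le6K(\delta)/\lambda$ whenever $\lambda\delta\le1/2$. Take $\delta=36\varepsilon/\alpha$, and define $\lambda$ by $\varepsilon'/3600=6\lambda\delta$. For large $C$ we have $\lambda\ge1$, and $\varepsilon'<\alpha$ implies $\lambda\delta\le1/2$. The given net is fine enough because $\varepsilon\le\varepsilon'/3600$. Theorems 3 and 4(b) bound the expected budget of Algorithm 2 by
$$C'\,\frac{n\log(M/\beta)}{\lambda^2\log(1/(4\beta))}$$
for a universal $C'$. Since $\log(1/(4\beta))\ge\frac13\log(1/\beta)$, this is at most $n$ when $C$ is large enough. ∎

**Proof of Proposition 1.** Assign each design point an independent fair bit that selects the output density $1$ or $1+(3\varepsilon/\alpha)\varphi$ on $[0,1]$. The divergence between these densities is at most $36\varepsilon^2/\alpha$ in either direction. By (11), a successful procedure recovers every bit by comparing its width with $1-\alpha+\varepsilon$. We may assume $\mathbb EN<\infty$, where expectations include the bits.

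Let $\lambda_x$ be the final log-likelihood ratio at $x$ in favor of the true bit. The posterior of the bits is a product measure. The conditional probability of recovering them all is thus at most $\prod_x(1+e^{-|\lambda_x|})^{-1}$. This product has mean at least $3/4$, so it is at least $1/2$ with probability at least $1/2$. In that case $\sum_xe^{-|\lambda_x|}\le1$, and Jensen's inequality gives $\sum_x|\lambda_x|\ge M\log M$.

Optional stopping gives $\mathbb Ee^{-\lambda_x}\le1$, so $\mathbb E|\lambda_x|\le\mathbb E\lambda_x+2$. Wald's identity now yields
$$\tfrac12M\log M\le\mathbb E\sum_x|\lambda_x|\le\frac{36\varepsilon^2}\alpha\,\mathbb EN+2M.$$
Rearranging proves the bound on average over the bits, and hence for some choice of them. ∎

**Proof of Theorem 5.** Choose $h_0\in\{1/2,1/4,\dots\}$ and constants $a_0,a_1$ such that $0<a_0\le A_i''\le a_1$ on $[-h_0,1+h_0]$ for all $i$. Let $\mathcal F_T$ be generated by the auxiliary randomness and the first $T$ variates of each stream. Then $\{\tau>T\}\in\mathcal F_T$. Pinsker's inequality gives
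$$\sup_{E\in\mathcal F_T}|P_x(E)-P_{x'}(E)|\le\tfrac12\sqrt{a_1T}\,\|x-x'\|_2. \tag{12}$$

(a) By (12), the functions $x\mapsto P_x(\tau>T)$ are continuous. They decrease to zero, so Dini's theorem gives $T^*<\infty$.

Start with a partition into cubes of side $h_0$. Split a cube of side $h$ into $2^d$ equal cubes whenever it contains a point $x$ with $P_x(\tau>h^{-2})>\varepsilon/2$. For $x,x'$ in that cube, the likelihood ratio $dP_x/dP_{x'}$ on $\mathcal F_{h^{-2}}$ has second moment under $P_{x'}$ equal to
$$\exp\Big(h^{-2}\sum_i\big[A_i(2x_i-x_i')-2A_i(x_i)+A_i(x_i')\big]\Big)\le e^{da_1}.$$
By Cauchy–Schwarz, every $x'$ in a split cube satisfies $P_{x'}(\tau>h^{-2})>e^{-da_1}\varepsilon^2/4$. Thus $T_{c\varepsilon^2}(x')>h^{-2}$ whenever $c\le e^{-da_1}/4$. The number of split cubes is at most
$$\sum_{h\text{ dyadic}}h^{-d}\operatorname{Leb}\{x:T_{c\varepsilon^2}(x)>h^{-2}\}\le2V.$$
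Since $V\ge1$, the final partition has at most $CV$ cubes.

List each corner of each final cube $r=\lceil2e^{da_1/8}/\varepsilon\rceil$ times. Let $x$ lie in a final cube of side $h$, and write $x=\sum_z\lambda_zz$ as a convex combination of its corners. The error bound for linear interpolation gives $\sum_z\lambda_zA_i(z_i)-A_i(x_i)\le a_1h^2/8$. By (3) and the arithmetic–geometric mean inequality, on $\{\tau\le h^{-2}\}$ we have
$$\sum_zp_z\ge\prod_zp_z^{\lambda_z}\ge e^{-da_1/8}p_x.$$
The exposure of $x$ is therefore at most $\varepsilon/2+(1+re^{-da_1/8})^{-1}\le\varepsilon$. The list has at most $CV/\varepsilon$ entries.

(b) Set $B_0=\lceil1/(\varepsilon\beta)\rceil$ and $B_{j+1}=B_j^2$. In stage $j$, abort any run that requests more than $B_j$ variates from a stream, and assign it the output $+\infty$. The capped trace is a function of the full trace, so Lemma 1(2) bounds its covering number by $K$. Its likelihood still has the form (3).

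Apply Algorithm 2 to the capped simulator with tolerance $\varepsilon/4$ and failure probability $\beta4^{-j-1}$. By (12), a grid of at most $(CB_j/\varepsilon)^d$ points is a suitable net for every program. Stop if $\hat P_x(\mathbb R)\ge1-\varepsilon/4$ for all $x$.

With probability at least $1-\beta$, every stage performed estimates the capped interval probabilities within $\varepsilon/8$. At stopping, the abort probability is then at most $3\varepsilon/8$ at every $x$. Hence (2) holds for the original simulator.

Let $j^*$ be the first stage with $B_j\ge\sup_xT_{\varepsilon/8}(x)$. Every stage $j\ge j^*$ stops whenever its estimates are accurate, which has probability at least $3/4$. By Theorem 3 and part (a), after decreasing $c$, stage $j$ uses at most $CV\varepsilon^{-2}\log B_j$ expected runs. These bounds double from stage to stage, and $B_{j^*}\le\max\{B_0,(T^*)^2\}$. Summing them with weights $4^{-(j-j^*)_+}$ proves the claim.

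(c) Take a grid of spacing $a/\sqrt T$, which has $J\ge(\sqrt T/a)^d$ points. For each grid point $x$, define
$$E_x=\Big\{|S_i/T-A_i'(x_i)|<\frac{a_0a}{2\sqrt T}\text{ for all }i\Big\}.$$
These events are disjoint. With $a^2=8da_1/a_0^2$, Chebyshev's inequality gives $P_x(E_x)\ge1/2$. If $\sigma$ is a sum of $k$ trace laws, some grid point has $\sigma(E_x)\le k/J$. Lemma 1(2) then gives
$$D_x(\sigma)\ge\frac{1/4}{1/2+k/J}.$$
For this to be at most $\varepsilon\le1/4$, we need $k\ge J/(8\varepsilon)$. ∎
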